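# Towards Replicable Non-convex Optimization: Short Lists for Stationary Points, Exponential Lists for Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The reproducibility of optimization methods is well understood for convex objectives and has been left open for non-convex ones. We ask how often independent runs of a stochastic method can return the same solution, and how short a list can contain all its likely outputs. Let $\kappa$ be the usual number of descent steps, of order $\epsilon^{-2}$ for Lipschitz gradients and $\epsilon^{-3/2}$ for Lipschitz Hessians. We propose the Trajectory Candidates and Deferred Rounding Gradient Method (TCDR-GM). It confines its $\epsilon$-stationary output to $O(\kappa)$ arbitrarily small balls in every dimension. We prove that $\Omega(\kappa)$ balls are necessary in high dimension for all methods whose query count is subexponential in the dimension. For approximate local minima, the optimal list size jumps to $2^{\tilde\Theta(\kappa)}$ already in dimension $\kappa^2$, however many samples are used. Consequently, exact replication in dimension $d\ge\kappa^2$ needs $\Theta(\log d)$ shared random bits for stationary points and $\tilde\Theta(\kappa)$ bits for local minima.

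## 1 Introduction

Stochastic gradient methods are the standard tool for training non-convex models, and two runs on the same problem often end at different solutions. It is natural to ask how much of this variability belongs to the method and how much to the problem. Existing theory falls into two categories: deviation bounds for convex optimization, and replicability bounds for estimation and classification.

**Reproducibility in Convex Optimization.** Ahn et al. [1] measure the distance between the outputs of two independent runs. For smooth convex objectives and stochastic gradients, more samples make this distance arbitrarily small. Zhang et al. [2] combine optimal reproducibility with near-optimal gradient complexity, and leave the non-convex case to future work.

**List Replicability and Global Stability.** A replicable algorithm [3] returns the same output on fresh data when its random seed is reused. Without a shared seed, one asks that some output have large probability (global stability [4]), or that the output almost always lie in a short list [5, 6]. The optimal list size for estimating $d$ coin biases is $d+1$ [6]. Lower bounds come from topological covering theorems [5, 7, 8], and global stability governs the number of random bits needed for replicability [9]. For adaptive computations, rounding every answer gives a list that is exponential in the number of rounds [6, 10].

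**Stationary Points and Local Minima.** Gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps, and cubic regularization [11] does so in $O(\epsilon^{-3/2})$ steps. Both rates are optimal [12]. Avoiding strict saddles costs little extra: cubic regularization already does it, and perturbed gradient descent pays only logarithmic factors [13].

**Trajectory-based Approach.** In non-convex descent, some iterate is nearly stationary, but its index depends on the objective. Liu et al. [14] deal with this in bilevel optimization by retaining the whole lower-level trajectory. Our first-order upper bound also uses this device.

### 1.1 Our Motivations and Contributions

Applied to a descent method, the known rounding techniques give lists of size exponential in the number of steps. We show that this loss can be avoided for stationary points and cannot be avoided for local minima. With $\kappa$ defined in Eq. (1), our contributions are as follows.

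- We propose TCDR-GM, whose output lies in one of $O(\kappa)$ balls of any prescribed radius, or in a list of $O(d\kappa)$ exact points.
- We prove a matching $\Omega(\kappa)$ bound on the number of balls. In high dimension, with subexponentially many queries, the best probability that independent runs agree on a stationary point is therefore $\Theta(1/\kappa)$.
- For approximate local minima and $d\ge\kappa^2$, we prove that the optimal list size lies between $2^{\Omega(\kappa)}$ and $d^{O(\kappa)}$. The lower bound holds for every algorithm, every sample size and every positive noise level.

To our knowledge, these are the first list-replicability bounds for general smooth non-convex optimization. Throughout, $\tilde\Theta$ hides a factor $\log d$.

## 2 The Proposed Algorithmic Framework

We consider $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. The value $\rho=\infty$ means that no Hessian assumption is made. Given $\epsilon>0$, set

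$$\ell=\min\{L,\sqrt{\rho\epsilon}\},\qquad \kappa=\ell\Delta/\epsilon^2. \tag{1}$$

A point $x$ is a *first-order solution* if $\|\nabla f(x)\|\le\epsilon$. It is a *second-order solution*, or approximate local minimum, if also $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

An *instance* consists of $f$ and a stochastic gradient oracle. An algorithm is any measurable randomized procedure that knows the class parameters, makes at most $n<\infty$ adaptive queries, and returns a point $X$.

**Definition 2.1.** Fix a solution concept and a resolution $r\ge0$. An algorithm $\mathcal A$ is *$(M,r,\beta)$-list replicable* if every instance has a set of at most $M$ points such that, with probability at least $1-\beta$, $X$ is a solution within distance $r$ of this set. The *stability* of $\mathcal A$ is

$$\mathrm{stab}_r(\mathcal A)=\inf_{\text{instances}}\ \sup_{z\in\mathbb R^d}\ \Pr\big(X\text{ is a solution and }\|X-z\|\le r\big).$$

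List replicability gives $\mathrm{stab}_r\ge(1-\beta)/M$, so an upper bound on stability is a lower bound on list size.

Both notions describe agreement between independent runs. With a list, two runs return solutions within $2r$ of each other with probability at least $(1-\beta)^2/M$. Conversely, the worst-case probability of two solutions within $r$ of each other is at most $\mathrm{stab}_r$.

### 2.1 Trajectory Candidates

A stopping test makes the output discontinuous in $f$. We therefore run the dynamics for a fixed time and record several candidates, each continuous in $f$. Let $K=\lfloor128\kappa\rfloor+1$ and $J=\lceil L/\ell\rceil$, and let $\mathtt{Proj}$ be the projection onto the centered ball of radius $\epsilon/8$. Define

$$x_0=0,\qquad x_{t+1}=x_t-\tfrac1L\mathtt{Proj}(\nabla f(x_t)),\qquad 0\le t<KJ. \tag{2}$$

For $0\le k<K$, let $g_k$ and $H_k$ be the gradient and Hessian at $x_{kJ}$, and put

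$$y_k=\begin{cases}x_{kJ},&\ell=L,\\ x_{kJ}-(H_k^2+\ell^2I)^{-1}H_kg_k,&\ell<L.\end{cases} \tag{3}$$

The second case is a Levenberg–Marquardt correction. It lets one candidate stand in for $J$ consecutive iterates.

### 2.2 Deferred Rounding

Rounding at every step multiplies the number of possible runs at every step. We round only once, after selecting a candidate. The map $R_u$ below is a standard rounding with mesh $u$, recalled in Lemma 3.2.

> **Algorithm 1: TCDR-GM**
> 1. Run Eq. (2) with minibatch gradient estimates.
> 2. Form candidates $\hat y_0,\dots,\hat y_{K-1}$ by Eq. (3). If Hessians are needed, estimate them by finite differences.
> 3. Select the candidate $\hat y$ with the smallest estimated gradient norm.
> 4. If $r>0$, return $\hat y$. If $r=0$, return $R_u(\hat y)$ with $u=\epsilon/(8L\sqrt d)$.

## 3 Theoretical Investigations

This section states the bounds for both solution concepts. All proofs are in the Appendix. The letters $c,C$ denote positive universal constants.

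**Assumption 3.1.**

1. $f$ belongs to the class described in Section 2.
2. Given the past, the oracle's answer at $x$ has mean $\nabla f(x)$ and mean squared error at most $\sigma^2$, where $\sigma>0$.
3. $d$ and $\kappa$ exceed a sufficiently large universal constant.

### 3.1 List Size Analysis of TCDR-GM for Stationary Points

In this part, solutions are first-order. We first show that the exact candidates always include a solution.

**Lemma 3.1.** Some candidate in Eq. (3) satisfies $\|\nabla f(y_k)\|\le\epsilon/2$.

The rounding that we need is known; see [6, 10].

**Lemma 3.2.** For $D\ge1$ and $u>0$, there is a Borel map $R_u:\mathbb R^D\to\mathbb R^D$ with countable range and $\|R_u(v)-v\|_\infty\le u/2$. It takes at most $D+1$ values on any set of $\ell_\infty$-diameter less than $u/(2D+2)$.

**Theorem 3.1.** Let $\beta\in(0,1)$. With suitable batch sizes, TCDR-GM is

1. $(K,r,\beta)$-list replicable for any prescribed $r>0$;
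2. $(K(d+1),0,\beta)$-list replicable for $r=0$.

It uses $\mathrm{poly}(d,\sigma/\epsilon,1/\beta,\epsilon/(\ell r))\cdot e^{O(L\Delta/\epsilon^2)}$ queries, with the last argument of the polynomial omitted when $r=0$. If $r>0$ and $\ell=L$, the count is independent of $d$.

Next, we show that no method improves the order of $K$ without a budget exponential in the dimension.

**Theorem 3.2.** Let $\mathcal A$ be any algorithm with $n$ queries.

1. If $d\ge C\kappa^2\log\big(nd(1+\epsilon/\sigma)\big)$, then $\mathrm{stab}_r(\mathcal A)\le C/\kappa$ for all $0\le r\le\epsilon/\ell$.
2. For every $n$, $\mathrm{stab}_0(\mathcal A)\le1/d$.

**Remark 3.1.** The query count of TCDR-GM is polynomial in $d$, so it satisfies the condition in part 1 for all large $d$. Thus $\Theta(\kappa)$ is the optimal list size in this regime, at every resolution $0<r\le\epsilon/\ell$.

### 3.2 Theoretical Findings for Approximate Local Minima

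We now take solutions to be second-order and assume $L\ge C\sqrt{\rho\epsilon}$, so that $\kappa=\sqrt\rho\,\Delta/\epsilon^{3/2}$. Some such condition is needed, since the curvature requirement is vacuous when $L\le\sqrt{\rho\epsilon}$.

**Theorem 3.3.** Every algorithm, with any finite number of queries, satisfies

$$\mathrm{stab}_r(\mathcal A)\le2^{-c\min\{\kappa,\sqrt d\}}\qquad\text{for all }0\le r\le\epsilon/\ell .$$

The hard objective encodes a binary tree of depth $\Theta(\kappa)$ in $O(\kappa^2)$ dimensions. Each level has its own block of variables, and consecutive blocks are weakly coupled. Any point that has not committed to an admissible node at every level has a large gradient or a direction of negative curvature.

The exponent is sharp up to $\log d$ when $d\ge\kappa^2$.

**Theorem 3.4.** For every $\beta\in(0,1)$, there is a $(d^{3K},0,\beta)$-list replicable algorithm for second-order solutions that uses $\mathrm{poly}(d,\kappa,\sigma/\epsilon,1/\beta)$ queries.

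Call an algorithm *$s$-bit replicable* if, on every instance, two runs that share $s$ uniform random bits and are otherwise independent return the same solution with probability at least $3/4$.

**Corollary 3.1.** Let $d\ge\kappa^2$. The least $s$ for which an $s$-bit replicable algorithm exists is $\Theta(\log d)$ for first-order solutions. For second-order solutions, it lies between $c\kappa$ and $C\kappa\log d$.

## 4 Conclusion

Stationary points and approximate local minima have nearly the same iteration complexity, but their optimal list sizes are $\Theta(\kappa)$ and $2^{\tilde\Theta(\kappa)}$ in the regimes above.

Some finer questions remain open. We do not know whether polynomial first-order lists can be achieved with polynomially many queries, or whether Theorem 3.2(1) holds without a query budget. At resolution zero, we locate the first-order list size only between $\Omega(d)$ and $O(d\kappa)$. We also leave the factor $\log d$ in the second-order exponent.

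---

# Appendix

Section A proves the results of Section 3.1 and develops the tools shared by the lower bounds. Section B proves the results of Section 3.2.

## A Proof of results in Section 3.1

### A.1 Proof of Lemma 3.1

Each step of Eq. (2) has length at most $\epsilon/(8L)$ and does not increase $f$. If $\|\nabla f(x_t)\|\ge\epsilon/8$, the step decreases $f$ by at least $\epsilon^2/(128L)$. Since $KJ\epsilon^2/(128L)>\Delta$, some $t<KJ$ has $\|\nabla f(x_t)\|<\epsilon/8$. If $\ell=L$, then $J=1$ and we are done.

Otherwise $\rho=\ell^2/\epsilon$. Let $k=\lfloor t/J\rfloor$ and $s'=x_t-x_{kJ}$. Then $\|s'\|\le(J-1)\epsilon/(8L)\le\epsilon/(8\ell)$, so

$$\|g_k+H_ks'\|\le\epsilon/8+\rho\|s'\|^2/2\le\epsilon/7 .$$

The vector $s=y_k-x_{kJ}$ minimizes $\|g_k+H_ks\|^2+\ell^2\|s\|^2$. Comparison with $s'$ bounds this minimum by $\epsilon^2/16$. Hence

$$\|\nabla f(y_k)\|\le\epsilon/4+\rho\|s\|^2/2\le\epsilon/4+\epsilon/32.\qquad\square$$

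### A.2 Proof of Lemma 3.2

For $j=0,\dots,D$, consider the cubical grid whose walls in each coordinate lie at $u(\mathbb Z+j/(D+1))$. Call $j$ *safe* for $v$ if every coordinate of $v$ is at least $u/(2D+2)$ away from these walls. Each coordinate rules out at most one $j$, so a safe $j$ exists.

Let $R_u(v)$ be the center of the cell containing $v$ in the grid with the least safe index. Two points at $\ell_\infty$-distance less than $u/(2D+2)$ that choose the same grid lie in the same cell. $\square$

### A.3 Proof of Theorem 3.1

By Chebyshev's inequality, a batch of size $q$ estimates a gradient within $\delta$, except with probability $\sigma^2/(q\delta^2)$. From gradients of accuracy $\delta_1$, symmetrized finite differences with step $h$ estimate the Hessian within $\sqrt d(\rho h/2+2\delta_1/h)$ in operator norm. By a union bound, polynomial batch sizes therefore ensure the following event with probability $1-\beta$: all gradient estimates have error at most $\delta$, and all Hessian estimates have error at most $\ell\delta/\epsilon$. We work on this event.

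Put $T=KJ=O(L\Delta/\epsilon^2)$. Since $\mathtt{Proj}$ is nonexpansive, the computed iterates satisfy

$$\|\hat x_{t+1}-x_{t+1}\|\le2\|\hat x_t-x_t\|+\delta/L,$$

so $\|\hat x_t-x_t\|\le2^T\delta/L$.

For symmetric $H$, the matrix $W(H)=(H^2+\ell^2I)^{-1}H$ is the real part of $(H-i\ell I)^{-1}$. Thus $\|W(H)\|\le1/\ell$, and the resolvent identity gives $\|W(H)-W(H')\|\le\|H-H'\|/\ell^2$. Also $\|g_k\|\le\sqrt{2L\Delta}$, because $f(x_t)\le f(0)$. Together these bounds give

$$\max_k\|\hat y_k-y_k\|\le\zeta:=e^{CL\Delta/\epsilon^2}\delta/\ell .$$

Choose $\delta\le\epsilon/16$ so that $\zeta\le\epsilon/(16L)$. Require also $\zeta\le r$ if $r>0$, and $\zeta<u/(4d+4)$ if $r=0$. This gives the stated query count.

By Lemma 3.1, the selected candidate has gradient norm at most $\epsilon/2+3\epsilon/16$. Rounding adds at most $Lu\sqrt d/2=\epsilon/16$, so the output is a solution.

For $r>0$, take the list $\{y_0,\dots,y_{K-1}\}$. For $r=0$, take the images under $R_u$ of the $\zeta$-balls around these points. By Lemma 3.2, this list has at most $K(d+1)$ elements. $\square$

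### A.4 Tools for the lower bounds

All hard instances use the oracle $\nabla f(x)+\mathcal N(0,\sigma^2I/d)$. The chain rule for relative entropy and Pinsker's inequality bound the distance between the output laws for two objectives:

$$\mathrm{TV}\le\frac{\sqrt{nd}}{2\sigma}\,\sup_x\|\nabla f(x)-\nabla f'(x)\|. \tag{4}$$

The next lemma follows the covering method of [5, 7]. Its topological step is the hemisphere covering theorem of [8], for which we include a short proof.

**Lemma A.1.** Let $N\ge2$, and let $(f_\theta)_{\theta\in\mathbb S^{N-1}}$ have gradients that are continuous in $\theta$, uniformly in $x$. For every algorithm and every Borel map $\Gamma:\mathbb R^d\to\mathbb R^N$, there is a $\theta$ such that

$$\Pr\nolimits_\theta(\Gamma(X)=V)\le1/N\quad\text{for every }V\text{ with }\langle V,\theta\rangle>0 .$$

*Proof.* Suppose not. Then the sets

$$U_V=\{\theta:\langle V,\theta\rangle>0,\ \Pr\nolimits_\theta(\Gamma(X)=V)>1/N\}$$

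cover the sphere, and they are open by Eq. (4). Each $\theta$ lies in at most $N-1$ of them, since the corresponding events are disjoint.

Take a finite subcover and a subordinate partition of unity $(\omega_V)$. The map $Z(\theta)=\sum_V\omega_V(\theta)V$ satisfies $\langle Z(\theta),\theta\rangle>0$. Hence $Z/\|Z\|$ is homotopic to the identity and is surjective. But its image lies in finitely many subspaces of dimension at most $N-1$, a contradiction. $\square$

We construct the objectives at unit scale and then rescale them.

**Lemma A.2.** Fix $C_0\ge1$ and $0<\epsilon_0\le1/100$, and put $\lambda=C_0/\epsilon_0$ and $b=\lambda\epsilon/\ell$. For first-order solutions let $\gamma=\epsilon_0$. For second-order solutions let $\gamma=\epsilon_0/\lambda$ and assume $L\ge\lambda\sqrt{\rho\epsilon}$. Suppose

$$\|\nabla^2F\|,\|\nabla^3F\|\le C_0,\qquad F(0)-\inf F\le C_0B,\qquad B\le c_0\kappa,\quad c_0:=\gamma/(C_0\lambda).$$

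Then $f(x)=(\epsilon b/\gamma)F(x/b)$ is admissible. Every solution $x$ of $f$ satisfies $\|\nabla F(x/b)\|\le\epsilon_0$, and in the second-order case also $\nabla^2F(x/b)\succeq-\epsilon_0I$.

*Proof.* The Hessian of $f$ is bounded by $\epsilon_0\ell/\gamma\le L$. Its third derivative is bounded by $\epsilon_0\ell/(\gamma b)\le\ell^2/\epsilon\le\rho$. Its initial gap is at most $C_0B\lambda\epsilon^2/(\gamma\ell)\le\Delta$. The tolerances $\epsilon$ and $\ell$ for $f$ become $\gamma$ and $\gamma\lambda$ for $F$. $\square$

From now on we use the coordinates $x/b$. In them, a ball of radius $r\le\epsilon/\ell$ has radius at most $1/100$. The objectives do not depend on unused coordinates.

**Cutoffs.** Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. For a unit vector $\Phi$, write $t=\langle x,\Phi\rangle$ and $w=\|x-t\Phi\|^2$. Set $\chi_\Phi(x)=\chi(w/t^2)$ if $t>0$, and $\chi_\Phi(x)=0$ otherwise. We use three facts.

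- **(a)** $\chi_\Phi$ is smooth off the origin and homogeneous of degree zero. Hence $\|\nabla^j\chi_\Phi(x)\|\le C\|x\|^{-j}$ for $j\le3$, independently of the dimension.
- **(b)** Suppose the $k$-th summand of a function depends only on blocks $k-1$ and $k$, and has $j$-th derivative bounded by $C$, where $j\in\{2,3\}$. Then the sum has $j$-th derivative bounded by $2C$. Indeed, $\sum_k(\|h_{k-1}\|^2+\|h_k\|^2)^{j/2}\le2$ for a unit vector $h$.
- **(c)** If a function is locally $\|x\|^2/2-R(t,w)$ with $R$ nonincreasing in $w$, then its gradient has norm at least $\sqrt w$. Indeed, the component orthogonal to $\Phi$ is $(1-2\partial_wR)(x-t\Phi)$.

### A.5 Proof of Theorem 3.2

For part 2, take $F_\theta(x)=\|x-\theta\|^2/2$ with $\theta\in\mathbb S^{d-1}$, and $\Gamma(x)=x$. Every solution has $\langle x,\theta\rangle>0$, so Lemmas A.1 and A.2 give the claim.

For part 1, we use a chain with hidden directions, as in [12], whose links can be weakened or broken.

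**Construction.** Let $N=\lfloor c_0\kappa/2\rfloor$, $B=2N$ and $m=\lfloor d/B\rfloor$. Enumerate the vectors $\pm e_1,\dots,\pm e_N$ as $V_1,\dots,V_B$. For $\theta\in\mathbb S^{N-1}$, define the link strengths

$$\alpha_k=\big(1-B\langle V_k,\theta\rangle_+\big)_+ .$$

At least one $\alpha_k$ is zero, and $\alpha_k<1$ implies $\langle V_k,\theta\rangle>0$.

Let $S_0$ be a smooth nondecreasing step that equals $0$ for $t\le1/4$ and $1$ for $t\ge1/2$, and let $P_0(t)=\int_0^tS_0$. Let $\Psi:\mathbb R\to[0,4]$ be smooth and nondecreasing, with $\Psi'=1$ on $[-1,1]$ and $\Psi'=0$ outside $[-2,2]$.

For unit vectors $\Phi_k\in\mathbb R^m$ and blocks $x_k\in\mathbb R^m$, let $(t_k,w_k)$ be the coordinates of $x_k$ relative to $\Phi_k$. Put $G_0=1$ and $G_k=\chi_{\Phi_k}(x_k)S_0(t_k-1)$, and define

$$F_\theta(x)=\sum_{k=1}^B\Big[\tfrac12\|x_k\|^2-4\chi_{\Phi_k}(x_k)P_0(t_k)-\alpha_kG_{k-1}\Psi(t_k)\Big].$$

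By (a), (b) and $P_0(t_k)\le\|x_k\|$, the second and third derivatives are universally bounded. Moreover, $F_\theta(0)\le0$ and $F_\theta\ge-12B$. Thus Lemma A.2 applies with $\epsilon_0=1/100$ and a universal $C_0$, which fixes $c_0$.

**Stationary points.** Suppose $\|\nabla F_\theta(x)\|\le\epsilon_0$. By (c), $\sqrt{w_k}\le\epsilon_0$ for all $k$. So the cone cutoff is locally $1$ whenever $t_k\ge1/4$. Since $S_0'\ge0$ and $\Psi\ge0$, differentiating along $\Phi_k$ gives

$$t_k\ge4S_0(t_k)+\alpha_kG_{k-1}\Psi'(t_k)-\epsilon_0 .$$

Each block therefore falls into one of two cases:

- $t_k\ge3$ and $G_k=1$;
- $-\epsilon_0\le t_k<1/2$ and $\alpha_kG_{k-1}<1$.

Define $\Gamma(x)=V_j$ for the first $j$ with $t_j<1$, and $\Gamma(x)=0$ if there is none. All solutions in a ball of radius $1/100$ have the same value of $\Gamma$.

If this value is $V_j$, then $G_{j-1}=1$, so $\alpha_j<1$ and $\langle V_j,\theta\rangle>0$. If it is $0$, then these solutions lie in

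$$E=\{x:x_k\in\mathcal C_k\text{ for all }k\},\qquad \mathcal C_k=\{t_k\ge1/4,\ t_k\ge2\sqrt{w_k}\}.$$

By Lemma A.1, it remains to choose the directions so that $\Pr_\theta(X\in E)\le1/N$ for all $\theta$.

**Hiding $E$.** Draw the $\Phi_k$ independently and uniformly. Fix $\theta$ and an index $j$ with $\alpha_j=0$. Every term involving $\Phi_j$ is supported on $\{x_j\in\mathcal C_j\}$. Delete these terms, and run the algorithm on the resulting function with the same noise and internal randomness.

The modified run is independent of $\Phi_j$. It coincides with the true run until the $j$-th block of a query enters $\mathcal C_j$. For a fixed unit vector $v$, the spherical cap bound [15, Lemma 2.2] gives $\Pr(\langle v,\Phi_j\rangle\ge1/2)\le e^{-m/8}$. A union bound over the queries and the output yields

$$\mathbb E_\Phi\Pr\nolimits_\theta(X\in E)\le(n+1)e^{-m/8}.$$

Each $\alpha_k$ is $B$-Lipschitz in $\theta$, and each link has bounded gradient. By Eq. (4), $\Pr_\theta(X\in E)$ is therefore $\Lambda$-Lipschitz in $\theta$ for every $\Phi$, where $\Lambda=CB^2\sqrt{nd}\,(1+\epsilon/\sigma)$.

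Take a $1/(2N\Lambda)$-net of the sphere with at most $(6N\Lambda)^N$ points. The assumption on $d$ ensures

$$(6N\Lambda)^N(n+1)e^{-m/8}\le1/(2N).$$

So some choice of $\Phi$ has $\Pr_\theta(X\in E)\le1/(2N)$ on the whole net, and hence at most $1/N$ on the sphere. We conclude that $\mathrm{stab}_r(\mathcal A)\le1/N\le C/\kappa$. $\square$

## B Proof of results in Section 3.2

### B.1 Proof of Theorem 3.3

Let $B=\lfloor\min\{c_0\kappa,\sqrt{d/12}\}\rfloor$ and $N=2^{B-1}$. A small universal constant $\eta$ is fixed below, and it determines $c_0$ through Lemma A.2.

**The tree.** The nodes at level $k\le B$ are the strings $v\in\{+,-\}^k$. Index the coordinates of $\theta\in\mathbb S^{N-1}$ by the nodes $u$ at level $B-1$. Give the leaf $u\pm$ the vector $V_{u\pm}=\pm e_u$ and the mass $\langle V_{u\pm},\theta\rangle_+$. Let $\mu_v$ be the total mass of the leaves descending from $v$. The root has mass at least $1$.

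For $v$ at level $k$, define a threshold $\tau_v\in[2\eta,2]$. It equals $2$ if $\mu_v\le4^{-k}/2$, equals $2\eta$ if $\mu_v\ge4^{-k}$, and is linear in $\mu_v$ in between. Call $v$ *alive* if $\tau_v<2$. Then:

- the root is alive;
- every alive internal node has a child with threshold $2\eta$;
- every alive leaf $v$ has $\langle V_v,\theta\rangle>0$.

**The directions.** Let $m=12B$. At each level below $B$, assign unit vectors $\psi_u\in\mathbb R^m$ to the nodes so that distinct ones have inner product at most $1/2$ in absolute value. Normalized random sign vectors achieve this with positive probability, since each pair fails with probability at most $2e^{-m/8}$. Put $\Phi_{u\pm}=\pm\psi_u$. Distinct vectors $\Phi_v$ at the same level are at least $1$ apart.

For a block $x_k\in\mathbb R^m$ and a node $u$ at level $k-1$, write

$$t_u=\langle x_k,\psi_u\rangle,\qquad w_u=\|x_k-t_u\psi_u\|^2,\qquad \mathcal C_u=\{|t_u|\ge2\eta,\ |t_u|\ge2\sqrt{w_u}\}.$$

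These closed double cones have half-angle less than $30^\circ$, and their axes are at least $60^\circ$ apart. So they are disjoint, and a point of $\mathcal C_u$ has $w_p\ge\eta^2$ for every $p\ne u$.

**The objective.** Choose a smooth nondecreasing step $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\eta,\infty)$, and satisfies

$$S'(t)\le1/\eta\ \Longrightarrow\ S(t)\in[0,\eta]\cup[1-\eta,1]. \tag{5}$$

Such an $S$ is obtained by compressing any smooth step whose derivative is positive inside its transition interval. Define

$$P(t)=\int_0^tS,\qquad \xi_u=4(\tau_{u+}-\tau_{u-}),\qquad A_v(x)=\chi(4\|x-\Phi_v\|^2),$$

$$Q_u(t)=\eta\,\chi(t^2/32)\Big(24+8\int_0^t\big(2S(s-\xi_u)-1\big)\,ds\Big),$$

with $A_{\rm root}\equiv1$. We have $0\le Q_u\le48\eta$, and for $|t|<2$,

$$Q_u'(t)=8\eta\big(2S(t-\xi_u)-1\big),\qquad Q_u''(t)=16\eta S'(t-\xi_u). \tag{6}$$

The objective is

$$F_\theta(x)=\sum_{k=1}^B\Big[\tfrac12\|x_k\|^2-\sum_{|v|=k}\chi_{\Phi_v}(x_k)\,P(\langle x_k,\Phi_v\rangle-\tau_v)-\sum_{|u|=k-1}A_u(x_{k-1})\,Q_u(t_u)\,\chi(w_u/\eta^2)\Big].$$

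We call the terms of the first inner sum *wells*, those of the second *links*, and the functions $A_v$ *gates*. The wells and gates of $u+$ and $u-$ are supported in $\mathcal C_u$.

Near any point, at most one well and one link of each summand are nonzero. Wells vanish for $\|x_k\|\le2\eta$, and links have compact support in their variables. By (a), (b) and $P(t)\le t_+$, the second and third derivatives of $F_\theta$ are bounded by a constant that depends only on $\eta$. The same estimates show that $\nabla F_\theta$ is continuous in the thresholds, and hence in $\theta$, uniformly in $x$. For $\eta\le1/100$, we also have $F_\theta(0)\le0$ and $F_\theta\ge-B$.

Choose $C_1\ge1$, independent of $\eta$, such that $|Q_u'|\le C_1\eta$ and $48\|\nabla^jA_v\|\le C_1$ for $j=1,2$. Fix $\eta=1/(100C_1)$ and $\epsilon_0=\eta/10$. Lemma A.2 now applies with universal constants.

**Claim.** If $\|\nabla F_\theta(x)\|\le\epsilon_0$ and $\nabla^2F_\theta(x)\succeq-\epsilon_0I$, then each $x_k$ is within $1/10$ of $\Phi_v$ for some alive node $v$ at level $k$.

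The nodes in the claim need not form a path in the tree.

*Proof.* We use induction on $k$. Let $p$ be the alive node found at level $k-1$, or the root if $k=1$. Then $A_p(x_{k-1})=1$, and the other gates at that level vanish. If $x_k\in\mathcal C_u$ for some $u\ne p$, take this $u$. Otherwise take $u=p$. Write $t=t_u$ and $w=w_u$.

Freeze all blocks except $x_k$. Apart from the quadratic, the only terms that can vary near $x_k$ are:

- the wells of $u+$ and $u-$;
- the gates of $u+$ and $u-$, multiplied by constants in $[0,48\eta]$;
- the link of $p$, if $u=p$.

Each is a function of $(t,w)$ that is nonincreasing in $w$ and enters with a minus sign. By (c), $\sqrt w\le\eta/10$. Hence $\chi(w/\eta^2)=1$, and the cone cutoff is locally $1$ wherever a well can be nonzero.

Write $S_\pm=S(\pm t-\tau_{u\pm})$ and $S'_\pm=S'(\pm t-\tau_{u\pm})$. Differentiating along $\psi_u$ gives

$$\partial_tF_\theta=t-S_++S_--\mathbf 1_{u=p}Q_p'(t)-h'(t),$$

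$$\partial_t^2F_\theta=1-S_+'-S_-'-\mathbf 1_{u=p}Q_p''(t)-h''(t).$$

Here $h$ collects the gate terms. It vanishes for $|t|\le3/4$ and satisfies $|h'|,|h''|\le1/100$.

The gradient condition gives

$$|t-S_++S_-|\le1/40, \tag{7}$$

so $|t|<2$. The curvature condition and Eq. (6) give

$$S_+'+S_-'+\mathbf 1_{u=p}\,16\eta\,S'(t-\xi_p)\le2 .$$

By Eq. (5), both $S_+$ and $S_-$ lie in $[0,\eta]\cup[1-\eta,1]$. So does $S(t-\xi_p)$ when $u=p$. At most one of $S_\pm$ is nonzero, because the thresholds are positive.

If $S_+\ge1-\eta$, then $|t-1|\le1/40+\eta$ and $\tau_{u+}<t<2$. Thus $u+$ is alive and $x_k$ is within $1/10$ of $\Phi_{u+}$. The case $S_-\ge1-\eta$ is symmetric.

It remains to exclude $S_+,S_-\le\eta$. In that case Eq. (7) gives $|t|<3/4$, so $h'(t)=0$ and

$$|t-\mathbf 1_{u=p}Q_p'(t)|\le1.1\eta .$$

If $u\ne p$, this contradicts $x_k\in\mathcal C_u$. So $u=p$. Since $S_\pm<1$, we have $\pm t<\tau_{p\pm}+\eta$. Since $p$ is alive, one of $\tau_{p\pm}$ equals $2\eta$. Two cases remain.

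- Suppose $S(t-\xi_p)\ge1-\eta$. Then $t>\xi_p$, and Eq. (6) gives $6\eta\le t\le10\eta$. Hence $\tau_{p+}>5\eta$ and $\tau_{p-}=2\eta$. This gives $t>\xi_p>12\eta$, a contradiction.
- Suppose $S(t-\xi_p)\le\eta$. Then $t<\xi_p+\eta$, and Eq. (6) gives $-10\eta\le t\le-6\eta$. Hence $\tau_{p-}>5\eta$ and $\tau_{p+}=2\eta$. This gives $t<\xi_p+\eta<-11\eta$, a contradiction.

This proves the claim.

**Conclusion.** Define $\Gamma(x)=V_v$ if $\|x_B-\Phi_v\|\le1/10$ for a leaf $v$, and $\Gamma(x)=0$ otherwise. This map does not depend on $\theta$. By the claim, all second-order solutions of $F_\theta$ in a ball of radius $1/100$ share one value $V$ of $\Gamma$, and $\langle V,\theta\rangle>0$. Lemma A.1 gives $\mathrm{stab}_r(\mathcal A)\le1/N=2^{1-B}$. $\square$

### B.2 Proof of Theorem 3.4

Here $\ell=\sqrt{\rho\epsilon}$. Let $a=\epsilon/(4\ell)$, so that $\rho a=\ell/4$. Start at $x=0$.

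At each iterate, estimate the gradient and the upper triangle of the Hessian. Round them jointly by Lemma 3.2 in dimension $D=d+d(d+1)/2$, obtaining $(\tilde g,\tilde H)$. With a polynomially fine mesh and polynomial batch sizes, the following hold during the first $K$ iterations with probability at least $1-\beta$:

- $\|\tilde g-\nabla f(x)\|\le\ell a/24$ and $\|\tilde H-\nabla^2f(x)\|\le\ell/12$;
- $(\tilde g,\tilde H)$ is one of at most $D+1\le d^3$ values determined by $f$ and $x$.

Let $s$ minimize $\langle\tilde g,s\rangle+\frac12s^\top\tilde Hs$ over $\|s\|\le a$. The trust-region optimality conditions [16] provide $\nu\ge0$ with

$$(\tilde H+\nu I)s=-\tilde g,\qquad \tilde H+\nu I\succeq0,\qquad \nu(a-\|s\|)=0 .$$

Fix one such pair $(s,\nu)$ for each rounded value.

If $\nu\le\ell/2$, return $x+s$. Its gradient norm is at most $\ell a(\frac12+\frac1{24}+\frac1{12}+\frac18)<\epsilon$. Its Hessian is at least $-(\frac12+\frac1{12}+\frac14)\ell I\succeq-\ell I$. So it is a second-order solution.

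Otherwise, move to $x+s$. The model value is at most $-\nu a^2/2\le-\ell a^2/4$. The gradient error, the Hessian error and the Taylor remainder each contribute at most $\ell a^2/24$. Thus $f$ decreases by at least $\ell a^2/8=\epsilon^2/(128\ell)$.

On the good event, the method therefore stops within $K$ iterations; we stop it at that point in any case. Its possible runs on this event form a tree of depth at most $K$ and branching at most $d^3$. Hence there are at most $d^{3K}$ possible outputs. $\square$

### B.3 Proof of Corollary 3.1

We use the standard relation between lists and shared randomness [3, 6, 9], and include the argument.

Suppose $\mathcal A$ is $s$-bit replicable. On each instance, some seed has conditional agreement probability at least $3/4$. Under this seed, some solution has probability at least $3/4$. Hence $\mathrm{stab}_0(\mathcal A)\ge\frac34\,2^{-s}$, and Theorems 3.2(2) and 3.3 give the lower bounds.

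Conversely, take an $(M,0,1/(16M))$-list replicable algorithm, and remove any non-solutions from its list. Let $M'\in[8M,16M)$ be a power of two. Use the shared bits to choose one of the thresholds

$$\frac1{4M}+\frac{i}{64M^2},\qquad 1\le i\le M'.$$

Repeat the algorithm, and return the lexicographically first point whose empirical frequency exceeds the threshold.

With enough repetitions, two properties hold with probability at least $15/16$. Every list point has frequency error less than $1/(128M^2)$, and the total frequency outside the list is less than $1/(4M)$. The heaviest list point then exceeds every threshold, so the output is defined and is a solution.

Each list probability is closer than $1/(128M^2)$ to at most one threshold. For at least $7/8$ of the thresholds, two runs with these properties therefore return the same point. The agreement probability is at least $7/8-2/16=3/4$, using at most $\log_2M+4$ shared bits. Theorems 3.1(2) and 3.4 give the upper bounds. $\square$
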